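# Simulating all controls at once: finite nets and pathwise duality for stochastic control problems

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 93E20, 90C40, 60G40, 65C05.

*Key words and phrases.* Optimal stochastic control, information relaxation, coupling, maximal inequality, Gaussian width.

## Abstract

We show that the trajectories of a controlled Markov process under all controls can be simulated simultaneously and exactly, without likelihood ratios, on a small random graph. For drift control with nondegenerate Gaussian noise, the mean number of nodes per date is bounded independently of the dimension and of the time step. The drift need only be measurable, and the action set enters only through a Gaussian width. On this graph the inner problem of the pathwise dual method is a longest path problem, solvable in expected time almost linear in the number of dates. We prove a Doob type inequality over all control sequences, which bounds the duality gap by the $L_2$ error of the penalty up to a logarithmic factor. We also show that the dual iteration of Rogers converges superexponentially, uniformly in the dimension and the time step. A second construction covers arbitrary controlled Markov processes with finitely many actions.

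## 1 Introduction

Monte Carlo methods for optimal stopping benefit from the fact that one trajectory serves all stopping rules. This gives the dual method of Rogers (2002) and Haugh and Kogan (2004) its two main virtues. Its inner problem is a maximum of $T+1$ numbers, where $T$ is the number of time steps. Moreover, by Doob's inequality, its error is at most twice the $L_2$ error of the martingale employed.

When the decisions affect the dynamics, two substitutes for the common trajectory are in use, and both lose something.

The first drives all controlled trajectories by the same noise, see Rogers (2007), Brown, Smith and Sun (2010), and Belomestny and Schoenmakers (2024). Continuous time versions are given by Diehl, Friz and Gassiat (2017) and Bank and de Feo (2026). With action set $A$, the inner problem then has up to $|A|^T$ reachable states and is in general nonconvex. Laurière and Yang (2026) identify it as the main obstacle to a dual method free of the curse of dimensionality.

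The second simulates one path under a reference measure and represents the controls by likelihood ratios. This form is also due to Rogers (2007), and it underlies the regression algorithms of Belomestny, Kolodko and Schoenmakers (2009). Their upper bound (Theorem 5.1 there) weights the Bellman residuals by the pathwise supremum $W$ of the likelihood ratios. For a diffusion on a fixed time interval, the mean of $W$ grows like $e^{c\sqrt T}$.

In this paper we construct a third substitute, which we call a *net*. It is a random graph in which every control follows a path with exactly the right law. Our main results concern the model

$$X_{r+1}=X_r+b_r(X_r,a_r)\delta+\sqrt\delta\,\xi_{r+1}$$

in $\mathbb R^d$, with standard Gaussian noise and horizon $t=T\delta$. Let $w$ be the Gaussian width of the set of available drifts. For bounded drifts it is at most of order $\sqrt{\log(2|A|)}$. With $C$ denoting universal constants, we prove the following.

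- There is an explicit net with at most $1+Cw\sqrt t\,e^{Cw^2t}$ nodes per date on average, whatever $d$ and $T$ are (Theorem 4.4).
- On this net the inner problem is solved exactly by a backward recursion. For fixed $w^2t$, the duality gap is at most of order $\log T$ times the $L_2$ error of the penalty (Theorems 5.1 and 5.2).
- For problems without early stopping, $k$ dual iterations reduce the error by the factor $(Cw^2t/k)^{k/2}$ (Theorem 5.5).

Thus drift control, with or without stopping, has a pathwise dual with essentially the same two virtues as optimal stopping. To our knowledge, no unweighted simultaneous simulation of bounded size was previously known in high dimensions.

The closest precursors are the trajectory trees of Kearns, Mansour and Ng (2000), which are nets of size $|A|^T$, and the Brownian net of Sun and Swart (2008), which relies on the order of the real line. The sticky coupling of Eberle and Zimmer (2019) treats two drifts in any dimension, and the multishift coupler of Wilson (2000) treats a continuum of shifts in a single step. Our constructions use the maximal coupling of Goldstein (1979) and the Poisson selection rule of Maddison, Tarlow and Minka (2014) and Li and El Gamal (2018).

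For drift control the value itself can be approached by other means, such as multilevel Picard schemes (Hutzenthaler, Jentzen and Kruse (2022)) or a posteriori estimates with a worst case stability constant (Bender and Steiner (2013)). Our subject is the pathwise method, whose bounds are valid without any such constant. Our uniform estimates do not cover control of the diffusion coefficient.

The paper is organized as follows. Section 2 defines nets, Section 3 gives two constructions, and Section 4 analyzes their size. Dual upper bounds are treated in Section 5. Section 6 returns to the large investor example of Belomestny, Kolodko and Schoenmakers (2009). Proofs are collected in the Appendix.

## 2 Basic setup

Let $S$ be a standard Borel space and $A$ a finite or countable set. When the data are continuous in the action, a continuum of actions may be replaced by a countable dense subset. A control $\mathbf a$ chooses $a_r\in A$ as a measurable function of $X_0,\dots,X_r$. Under $\mathrm P^{\mathbf a}$ the process starts at $x_0$ and moves according to the kernels $P_r^{a_r}(x,dy)$. We consider

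$$Y_0^*=\sup_{\mathbf a,\tau}\mathrm E^{\mathbf a}\Big[\sum_{r<\tau}f_r(X_r,a_r)+g_\tau(X_\tau)\Big],\tag{2.1}$$

where $\tau\le T$ is a stopping time. We assume $|f_r(x,a)|+|g_r(x)|\le\Psi(x)$ for a finite function $\Psi$ with $P_r^a\Psi\le c\Psi$ for all $r$ and $a$. Then $Y_0^*=h_0^*(x_0)$, where

$$h_T^*=g_T,\qquad h_r^*=\max\{g_r,(\mathcal Lh^*)_r\},\qquad(\mathcal Lh)_r=\sup_a\,[f_r(\cdot,a)+P_r^ah_{r+1}].\tag{2.2}$$

We also fix reference kernels $P_r^*$, which need not dominate the $P_r^a$. We write $P^*_{s,r}=P_s^*\cdots P_{r-1}^*$, and $\mathrm E^*$ denotes expectation for the reference chain.

**Definition 2.1.** A *net* consists of random finite sets of nodes $V_0=\{v_0\},V_1,\dots,V_T$, labels $x(v)\in S$, and successors $v^a\in V_{r+1}$ for $v\in V_r$ and $a\in A$, with the following property. For every control $\mathbf a$, the walk defined by

$$X_r=x(v_r),\qquad v_{r+1}=v_r^{\,a_r(X_0,\dots,X_r)}$$

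has the law $\mathrm P^{\mathbf a}$. The *size* of the net at time $r$ is $N_r=\mathrm E\,\#V_r$.

A control sees only the labels along its own walk. The net may therefore be generated in an anticipating way, and our constructions use this freedom.

## 3 Construction of nets

For a path $y=(y_s,\dots,y_T)$ put $\theta_ry=(y_r,\dots,y_T)$. Let $\mathrm Q_{s,x}$ be the law of the reference path started from $x$ at time $s$. Let $\mathrm Q^a_{s,x}$ be the corresponding law when the first transition, and only that one, uses $P_s^a$.

**Definition 3.1.** A *deviation coupling* at time $s$ is a measurable map $(y,a,U)\mapsto y^a$ with $y^a_s=y_s$, where $U$ is an auxiliary random element called the mark, such that:

(i) if $y\sim\mathrm Q_{s,x}$ is independent of $U$, then $y^a\sim\mathrm Q^a_{s,x}$;

(ii) for every $y$, the set $\{y^a:a\in A\}\setminus\{y\}$ of *variants* of $y$ is almost surely finite.

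Given such couplings we grow a graph. Each node of time $r<T$ has a fixed *link* to a node of time $r+1$. The labels met by following the links from $v$ form a path $\mathbf y(v)$, the *future* of $v$.

We start with one chain of linked nodes whose labels have the law $\mathrm Q_{0,x_0}$. Then, for $s=0,\dots,T-1$ and each $v\in V_s$, we proceed as follows.

1. Draw an independent mark and compute the variants of $y=\mathbf y(v)$.
2. For each variant $y'$, let $r'$ be the last time at which $y'$ differs from $y$. Create a *detour* of new linked nodes with labels $y'_{s+1},\dots,y'_{r'}$. If $r'<T$, link its last node to the node of time $r'+1$ on the chain of $v$.
3. Let $v^a$ be the first node of the detour belonging to $y^a$. If $y^a=y$, let $v^a$ be the node to which $v$ is linked.

**Theorem 3.2.** *This procedure produces a net.*

Every node lies on the initial chain or on a detour. Hence, for $F\ge0$,

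$$\sum_{v\in V_r}F(\mathbf y(v))=F(\theta_r\mathbf y(v_0))+\sum_{s<r}\sum_{v\in V_s}\sum_{y'}F(\theta_ry')\,1_{\{\theta_ry'\ne\theta_r\mathbf y(v)\}},\tag{3.1}$$

where $y'$ runs over the variants of $\mathbf y(v)$. The net is small if long detours are rare.

### 3.1 Nets based on maximal couplings

Let $A$ be finite. Define, as the positive part of a signed measure,

$$D^a_{s,r}(x,\cdot)=\big(P_s^aP^*_{s+1,r}(x,\cdot)-P^*_{s,r}(x,\cdot)\big)^+ .$$

Its mass is the total variation effect at time $r$ of the single action $a$ at time $s$. The following is a form of the theorem of Goldstein (1979).

**Lemma 3.3.** *There is a deviation coupling such that, for $y\sim\mathrm Q_{s,x}$, $r>s$, $a\in A$ and $F\ge0$,*

$$\mathrm E\big[F(\theta_ry^a);\ \theta_ry^a\ne\theta_ry\big]\le\int D^a_{s,r}(x,dz)\int F\,d\mathrm Q_{r,z}.\tag{3.2}$$

The form of the right-hand side matters. Although the coupling anticipates, a detour that is still alive at time $r$ can be counted as if it continued like the reference chain.

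### 3.2 Nets based on a multiscale coupling

Now let $S=\mathbb R^d$ and

$$P_r^a(x,\cdot)=N(x+b_r(x,a)\delta,\ \delta I),\qquad P_r^*(x,\cdot)=N(x,\delta I),\tag{3.3}$$

with measurable $b_r$. A constant invertible volatility matrix reduces to this case by a change of coordinates. Put $t_r=r\delta$ and $t=t_T$. With $G\sim N(0,I)$, define

$$H_{s,x}(z)=\sup_a|b_s(x,a)^\top z|,\qquad w=\sup_{s,x}\mathrm E\,H_{s,x}(G).$$

In this model we always assume $0<w^2\delta\le1$. With $B=\sup|b|$ we have

$$\sqrt{2/\pi}\,B\le w\le B\sqrt{2\log(2|A|)}.$$

Also $w\le B\sqrt k$ if, at each $(s,x)$, the drifts span at most $k$ dimensions.

We split the effect of an action over dyadic time scales, and let all actions share the same few alternatives on each scale. Fix $s$ and a path $y$ with $y_s=x$. Set $\xi_i=(y_{s+i}-y_{s+i-1})/\sqrt\delta$ for $1\le i\le T-s$.

Let $J=\lceil\log_2(T-s)\rceil$ and $l_j=\min(2^j,T-s)$. For $0\le j\le J$, let $\mu_j\in\mathbb R^{T-s}$ have its first $l_j$ entries equal to $1/l_j$ and the others zero. Put $\mu_{J+1}=0$. Since $\mu_i^\top\mu_j=1/l_j$ for $i\le j\le J$, the successive differences are orthogonal. We may therefore write

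$$\mu_j-\mu_{j+1}=c_j\chi_j,\qquad c_j^2\le\min(1,2^{1-j}),\qquad\sum_{j=0}^Jc_j\chi_j=(1,0,\dots,0),\tag{3.4}$$

with $c_j>0$ and orthonormal vectors $\chi_j$. Define $\zeta_j=\sum_i\chi_j(i)\xi_i\in\mathbb R^d$ and $\varepsilon_j=c_j\sqrt\delta$.

The mark contains, independently for each $j$, the points $\omega_1<\omega_2<\cdots$ of a unit Poisson process and independent standard Gaussian vectors $Z_2,Z_3,\dots$. Put $Z_1=\zeta_j$, and let $\zeta_j^a$ be the $Z_n$ which maximizes

$$\varepsilon_j\,b_s(x,a)^\top Z_n-\log\omega_n.\tag{3.5}$$

Finally, $y^a$ is the path from $x$ with normalized increments

$$\xi_i^a=\xi_i+\sum_j\chi_j(i)(\zeta_j^a-\zeta_j).$$

The *level* of a variant is the largest $j$ with $\zeta_j^a\ne\zeta_j$.

**Lemma 3.4.** *This is a deviation coupling. A variant of level $j$ agrees with $y$ at all times $r$ with $s+2^{j+1}\le r\le T$.*

We call the resulting net the *multiscale net*.

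## 4 Complexity analysis of nets

### 4.1 General controlled Markov processes

**Theorem 4.1.** *Let $A$ be finite, and define measures on $S$ by*

$$\nu_r=P^*_{0,r}(x_0,\cdot)+\sum_{s<r}\sum_a\nu_sD^a_{s,r}.\tag{4.1}$$

*The net of Section 3.1 satisfies $\mathrm E\sum_{v\in V_r}F(x(v))\le\int F\,d\nu_r$ for all $F\ge0$. In particular, $N_r\le\nu_r(S)$.*

Induction on $r$ in (4.1) gives the following.

**Corollary 4.2.** *Suppose that $\sum_aD^a_{s,r}(x,S)\le k(r-s)$ for all $s,r,x$. If $\sum_{l=1}^Tk(l)e^{-\beta l}\le1/2$ for some $\beta\ge0$, then $N_r\le2e^{\beta r}$. In particular, if $k(l)=c\,\delta(l\delta)^{-\gamma}$ with $0\le\gamma<1$, then*

$$N_r\le2\exp\big\{(2c\,\Gamma(1-\gamma))^{1/(1-\gamma)}\,r\delta\big\}.$$

**Example 4.3.** (a) If $\sum_lk(l)\le1/2$, as for weak control of a mixing chain, then $N_r\le2$ for every horizon.

(b) Let the reference process be a uniformly elliptic diffusion with smooth coefficients having bounded derivatives. Its semigroup satisfies $|\nabla P_uF|\le c_0u^{-1/2}\sup|F|$ for $u\le t$, see Elworthy and Li (1994). Let an action add a drift bounded by $B$ during a period $\delta$. Duhamel's formula gives $k(l)=2|A|Bc_0\,\delta(l\delta)^{-1/2}$. So the size is bounded uniformly in $\delta$ for state dependent volatility too.

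(c) Replace the Gaussian noise in (3.3) by isotropic $\alpha$-stable noise with $1<\alpha<2$. This is a Gaussian scale mixture, and conditioning on the scale gives $k(l)=c_\alpha|A|B\,\delta(l\delta)^{-1/\alpha}$. The size is bounded uniformly in $d$ and $\delta$, although in continuous time no Girsanov density is available.

Theorem 4.1 is an existence result unless the couplings of Lemma 3.3 can be sampled. The next result is fully constructive, and it replaces the sum over actions by a supremum.

### 4.2 Drift control with Gaussian noise

From now on $C$ denotes universal constants, which may change from line to line.

**Theorem 4.4.** *The multiscale net satisfies*

$$N_r\le1+Cw\sqrt{t_r}\,e^{Cw^2t_r},\qquad0\le r\le T.$$

*If $A$ is finite, it can be generated exactly at an expected cost of at most*

$$C\,|A|^2\,d\,T\log(2T)\,e^{Cw^2t}$$

*real operations, scalar random draws and evaluations of $b$.*

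For fixed $B^2t$, the cost is linear in $d$, almost linear in $T$ and polynomial in $|A|$. The dependence on $w\sqrt t$ cannot be avoided.

**Proposition 4.5.** *Consider any net for the model (3.3), and let $\Phi$ be the standard normal distribution function.*

*(i) If the drifts $b(a)$ do not depend on $(r,x)$ and form a symmetric set, then $N_T\ge\exp(w\sqrt t-B^2t/2)$.*

*(ii) Let $d=T$ and $A=\{-1,1\}$, and let $b_r(x,a)$ be $aB$ times the $(r+1)$-th coordinate vector. Then $N_T\ge(2\Phi(B\sqrt t/T))^T$, which tends to $e^{w\sqrt t}$ as $T\to\infty$.*

So the logarithm of the best uniform bound lies between $w\sqrt t$ and $C(w\sqrt t+w^2t)$. These have the same order for $w^2t\le1$. We do not know the right order for large $w^2t$.

## 5 Dual upper bounds

A *penalty* is a family $m=(m_r(x,y))_{r<T}$ which is integrable under every control. Write $P^am_r(x)=\int m_r(x,y)P_r^a(x,dy)$. On a net, put $u_T(v)=g_T(x(v))$ and, with $x=x(v)$,

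$$u_r(v)=\max\Big\{g_r(x),\ \sup_a\big[f_r(x,a)+P^am_r(x)-m_r(x,x(v^a))+u_{r+1}(v^a)\big]\Big\}.\tag{5.1}$$

Let $u(m)=u_0(v_0)$. This is the exact pathwise optimum over all action sequences and all stopping dates. It costs one maximization over $A$ per node.

**Theorem 5.1.** *For every net and every penalty, $Y_0^*\le\mathrm E\,u(m)$. For $m_r^*(x,y)=h^*_{r+1}(y)$ we have $u(m^*)=Y_0^*$ almost surely. If $m_r(x,y)=h_{r+1}(y)$, then*

$$u(m)\le h_0(x_0)+\sum_{r<T}\sum_{v\in V_r}\big((\mathcal Lh)_r-h_r\big)^+(x(v))+\max_{r\le T,\,v\in V_r}(g_r-h_r)^+(x(v)).\tag{5.2}$$

Inequality (5.2) has the form of the bound of Belomestny, Kolodko and Schoenmakers (2009), with a few unweighted nodes in place of the weights $W$. On the multiscale net much more is true. Define

$$\|m\|^2=\sum_{r<T}\mathrm E^*\operatorname{Var}\big(m_r(X_r,X_{r+1})\mid X_r\big).$$

Thus $\|m\|$ is the $L_2$ norm of the martingale generated by $m$ under the reference measure.

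**Theorem 5.2.** *On the multiscale net, for every $m$ with $\|m\|<\infty$,*

$$\mathrm E\sup_{(a_r)\in A^T,\ \tau\le T}\Big|\sum_{r<\tau}\big(m_r(x_r,x_{r+1})-P^{a_r}m_r(x_r)\big)\Big|\le C_*\|m\|,$$

*where $(x_r)$ are the labels along the walk of $(a_r)$, and*

$$C_*=2+Cw\sqrt t\,e^{Cw^2t}\log(2T).$$

*Consequently, every penalty satisfies $\mathrm E\,|u(m)-Y_0^*|\le C_*\|m-m^*\|$.*

As $w\to0$, $C_*$ tends to Doob's constant. Penalties of the form $m_r(x,y)=z_r(x)^\top(y-x)$ need no nested simulation, since $P^am_r=z_r^\top b_r\,\delta$.

**Remark 5.3.** No such estimate holds with common noise. Take $d=1$, $A=\{0,1\}$, $b=a$, $\delta=1/T$, $x_0=0$, $f=g=0$ and $m_r(x,y)=T^{-1/2}\cos(\pi y/\delta)$. Then $Y_0^*=0$ and $\|m-m^*\|\le1$. The two actions give opposite values of $m_r$. Their modulus does not depend on earlier actions and has mean at least $T^{-1/2}/2$. Since $|P^am_r|\le T^{-1/2}e^{-\pi^2/2}$, the dual bound exceeds $\sqrt T/3$. On the multiscale net it is $O(\log T)$.

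Theorem 5.2 allows the penalty to be fitted by a single convex minimization.

**Corollary 5.4.** *In the model (3.3), let $A$ be finite and let $\psi:\mathbb R^d\to\mathbb R^K$ satisfy $|\psi|\le1$. Consider the penalties $m^\beta_r(x,y)=\beta_{r+1}^\top\psi(y)$ with $|\beta_r|\le R$, and put*

$$\eta_r^2=\min_{|\beta_r|\le R}\mathrm E^*\big(\beta_r^\top\psi-h_r^*\big)^2(X_r).$$

*Given the functions $P_r^a\psi$, projected stochastic subgradient descent on $M$ independent multiscale nets yields coefficients $\widehat\beta$ such that, on a further independent net,*

$$Y_0^*\le\mathrm E\,u(m^{\widehat\beta})\le Y_0^*+C_*\Big(\sum_{r=1}^T\eta_r^2\Big)^{1/2}+\frac{2RT}{\sqrt M}.$$

Only the approximation of $h^*$ under the reference measure enters, and no factor is exponential in $T$.

Rogers (2007) also proposed to iterate the dual bound. Chen, Ma, Liu and Yu (2024) showed that such an iteration improves monotonically and is exact after a number of steps of order $T$. On the multiscale net, the number of steps needed for a given accuracy is bounded independently of $T$.

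Assume that $f$ and $g_T$ are bounded and that stopping before $T$ is not allowed. Thus $g_r$ is dropped from (2.2) and (5.1) for $r<T$. Call a bounded $h$ a *supersolution* if $h_T=g_T$ and $h_r\ge(\mathcal Lh)_r$. Let $(\mathcal Uh)_r(x)$ be the mean of (5.1) at the root of the multiscale net started from $(r,x)$, with penalty $m_s(x,y)=h_{s+1}(y)$.

**Theorem 5.5.** *If $h$ is a supersolution, then the $\mathcal U^kh$ form a decreasing sequence of supersolutions, and*

$$0\le\mathcal U^kh-h^*\le\Big(\frac{Cw^2t}{k}\Big)^{k/2}\sup_{r,x}\,(h_r-h^*_r)(x),\qquad k\ge1.$$

This is the rate of Picard iterations for backward stochastic differential equations, see Hutzenthaler, Kruse and Nguyen (2022). Here every iterate is an upper bound.

## 6 Example

Belomestny, Kolodko and Schoenmakers (2009) price a Bermudan call on $d=5$ independent assets with volatility $\sigma=0.2$ and horizon $t=3$. An investor who borrows a fraction $a$ of each asset raises its logarithmic drift by $a/20$. In normalized logarithmic coordinates this is the model (3.3) with

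$$b(a)=\tfrac a4(1,\dots,1)^\top,\qquad B=\sqrt5/4.$$

Consider $A=\{0,1\}$ with decisions at intervals $\delta$. The weight in their dual bound has mean

$$\mathrm E^*W_{0,T}=\big(2\Phi(B\sqrt\delta/2)\big)^T.$$

This is about $1.8$ for their step $\delta=1$ and about $3.6\cdot10^4$ for $\delta=1/250$. It is unbounded as $\delta\to0$.

For the net of Section 3.1 we may take $k(l)=B\sqrt{\delta/(2\pi l)}$. Induction in (4.1) gives $N_r\le n(t_r)$, where $n$ is the increasing solution of

$$n(u)=1+\int_0^u\frac{B\,n(s)}{\sqrt{2\pi(u-s)}}\,ds,\qquad\text{namely}\quad n(u)=2e^{B^2u/2}\Phi(B\sqrt u).$$

Since $n(3)<2.7$, all $2^T$ borrowing strategies can be simulated together with fewer than $2.7$ nodes per date on average, for every $\delta$.

The same bound holds if the price impact $b_r(x,1)$ is any measurable function of the prices with norm at most $B$. In that case common noise may produce $2^T$ distinct states. The continuum $a\in[0,1]$ is covered by Theorem 4.4. These figures are analytic. We have run no numerical experiments and have not optimized the constants $C$.

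## 7 Appendix

### 7.1 Proof of Theorem 3.2

Fix a control. We show by induction that, given $X_0,\dots,X_s$, the future $\mathbf y(v_s)$ has the law $\mathrm Q_{s,X_s}$. For $s=0$ this holds by construction.

The walk up to time $s$ and the future $\mathbf y(v_s)$ are determined by the initial chain and the marks of times before $s$. The mark of $v_s$ is independent of these, and $a_s$ is a function of $X_0,\dots,X_s$. By Definition 3.1, the path $\mathbf y(v_s)^{a_s}$ therefore has the conditional law $\mathrm Q^{a_s}_{s,X_s}$.

Deleting its first entry gives $\mathbf y(v_{s+1})$. So $X_{s+1}$ has the conditional law $P_s^{a_s}(X_s,\cdot)$, and the induction claim holds at time $s+1$. ∎

### 7.2 Proofs of Lemma 3.3 and Theorem 4.1

Fix $s,x,a$, and put $\lambda_s=\mathrm Q_{s,x}$ and $\lambda'_s=\mathrm Q^a_{s,x}$. For $r=s+1,\dots,T$ we match a part of the remaining mass. Take a common tail from the measure $(\lambda_{r-1}\theta_r^{-1})\wedge(\lambda'_{r-1}\theta_r^{-1})$, and complete it to two paths using the conditional laws of $\lambda_{r-1}$ and $\lambda'_{r-1}$ given the tail. Subtract the two marginals of this partial coupling to obtain $\lambda_r$ and $\lambda'_r$. At the end, couple $\lambda_T$ and $\lambda'_T$ by their normalized product.

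The measures $\lambda_r\theta_r^{-1}$ and $\lambda'_r\theta_r^{-1}$ are mutually singular. All pairs matched up to stage $r$ agree from time $r$ on, so

$$(\lambda'_r-\lambda_r)\theta_r^{-1}=(\mathrm Q^a_{s,x}-\mathrm Q_{s,x})\theta_r^{-1}.$$

Hence $\lambda'_r\theta_r^{-1}$ is the positive part of the right-hand side, which equals $\int D^a_{s,r}(x,dz)\,\mathrm Q_{r,z}$. A pair with $\theta_ry^a\ne\theta_ry$ is unmatched at stage $r$, and (3.2) follows.

On a standard Borel space all these operations can be performed measurably in $x$. Sampling $y^a$ from its conditional law given $y$, separately for each $a$, gives a deviation coupling. ∎

For Theorem 4.1 we prove by induction that

$$\mathrm E\sum_{v\in V_r}F(\mathbf y(v))\le\int\nu_r(dz)\int F\,d\mathrm Q_{r,z}\qquad\text{for all }F\ge0.$$

Take expectations in (3.1). In the term with index $s$, integrate out the marks of time $s$, apply the induction hypothesis at time $s$, and then use (3.2). This bounds the term by $\sum_a\int(\nu_sD^a_{s,r})(dz)\int F\,d\mathrm Q_{r,z}$. Summing over $s$ and using (4.1) completes the induction. ∎

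### 7.3 Proof of Lemma 3.4

Call $Z_n$, $n\ge2$, a *candidate* of level $j$ if

$$\omega_n\le\omega_1\exp\{\varepsilon_jH_{s,x}(Z_n-\zeta_j)\}.\tag{7.1}$$

Only $Z_1$ or a candidate can maximize (3.5). Given $\omega_1$, the points $(\omega_n,Z_n)_{n\ge2}$ form a Poisson process on $(\omega_1,\infty)\times\mathbb R^d$. Since $\mathrm E\,\omega_1=1$, for fixed $\zeta_j$ we get

$$\mathrm E\sum_{\text{candidates }Z}F(Z)=\mathrm E\,[q_j(\zeta_j,G)F(G)]=:\mathcal K_jF(\zeta_j),\qquad q_j(\zeta,z)=e^{\varepsilon_jH_{s,x}(z-\zeta)}-1.\tag{7.2}$$

In particular there are finitely many candidates, and hence finitely many variants.

Now let $y\sim\mathrm Q_{s,x}$. The $\zeta_j$ are independent standard Gaussian vectors. They are also independent of the component of $\xi$ orthogonal to the $\chi_j$. For each $j$, the points $(\omega_n,Z_n)_{n\ge1}$ thus form a Poisson process with intensity $d\omega\otimes N(0,I)$.

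Put $z_0=\varepsilon_jb_s(x,a)$. The map $(\omega,z)\mapsto(\omega e^{-z_0^\top z+|z_0|^2/2},z)$ turns this process into one with intensity $d\omega\otimes N(z_0,I)$, and (3.5) selects its first point. So $\zeta^a_j\sim N(z_0,I)$, independently over $j$. By (3.4), $\xi^a$ has the law of $\xi$ with $\sqrt\delta\,b_s(x,a)$ added to the first entry. This is property (i).

For $j<J$, the vector $\chi_j$ has sum zero and is supported on the first $l_{j+1}\le2^{j+1}$ entries. This proves the last assertion for levels $j<J$. For $j=J$ it is vacuous, because $T-s<2^{J+1}$. ∎

### 7.4 Proof of Theorem 4.4

All $L_p$ norms below refer to the reference chain. For functions $F\ge0$ of $(y_r,\dots,y_T)$ put

$$\mathcal N_rF=\mathrm E\Big[\sum_{v\in V_r}F(\mathbf y(v))\ \Big|\ \mathbf y(v_0)\Big].$$

**Lemma 7.1.** *There are positive linear operators $\mathcal R_{s,j}$ such that the mean of $\sum F(y')$ over the variants $y'$ of level $j$ of a fixed path $y$ is at most $\mathcal R_{s,j}F(y)$. For $4/3\le p\le4$,*

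$$\|\mathcal R_{s,j}F\|_p\le Cw\sqrt\delta\,2^{-j/2}\|F\|_p,\qquad\|\mathcal N_rF\|_p\le2e^{Cw^2t_r}\|F\|_p.\tag{7.3}$$

*Proof.* Let $\mathcal K_j$ act on the coordinate $\zeta_j$, with $x$ and all other coordinates fixed. The marks of different levels are independent. By (7.2) we may therefore take

$$\mathcal R_{s,j}=\mathcal K_j\prod_{i<j}(I+\mathcal K_i)$$

for $j\le J$, and $\mathcal R_{s,j}=0$ for $j>J$.

The function $H=H_{s,x}$ is Lipschitz with constant $B\le\sqrt{\pi/2}\,w$. Gaussian concentration (Boucheron, Lugosi and Massart (2013), Theorem 5.5) gives

$$\mathrm E\,e^{\lambda H(G)}\le e^{\lambda w+\lambda^2B^2/2},\qquad\lambda\ge0.$$

Since $\varepsilon_jw\le1$, convexity of the exponential yields, for independent standard Gaussian $G'$ and $G$,

$$\|q_j(G',G)\|_4=\big\|e^{\sqrt2\varepsilon_jH(G)}-1\big\|_4\le\varepsilon_jw\,\big\|e^{\sqrt2H(G)/w}\big\|_4\le Cw\sqrt\delta\,2^{-j/2}.$$

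In the single variable $\zeta_j$, Hölder's inequality gives $\|\mathcal K_jF\|_4\le\|q_j\|_4\|F\|_{4/3}$, and hence $\|\mathcal K_jF\|_p\le\|q_j\|_4\|F\|_p$. By Fubini's theorem the last bound also holds on path space. As $\sum_i\|q_i\|_4\le C$, the first estimate in (7.3) follows.

By (3.1) and Lemma 3.4,

$$\mathcal N_rF\le F\circ\theta_r+\sum_{s<r}\ \sum_{j:\,2^{j+1}>r-s}\mathcal N_s\mathcal R_{s,j}(F\circ\theta_r).\tag{7.4}$$

The operator norms $n_r$ of $\mathcal N_r$ in $L_p$ therefore satisfy

$$n_r\le1+C_0w\sqrt\delta\sum_{s<r}\frac{n_s}{\sqrt{r-s}}\tag{7.5}$$

with a universal $C_0$. We have $\sum_{l\ge1}l^{-1/2}e^{-\beta l}\le\sqrt{\pi/\beta}$. With $\beta=4\pi C_0^2w^2\delta$, induction gives $n_r\le2e^{\beta r}$. ∎

Since $N_r\le n_r$, inserting the last bound into (7.5) proves the size estimate of the theorem.

Now let $A$ be finite. The region (7.1) is the union of the $2|A|$ regions

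$$\{(\omega,z):\ \omega\le\omega_1e^{z_0^\top(z-\zeta_j)}\},\qquad z_0=\pm\varepsilon_jb_s(x,a).$$

In one such region the number of Poisson points has mean $\omega_1e^{-z_0^\top\zeta_j+|z_0|^2/2}$. Each point has $z\sim N(z_0,I)$, and $\omega$ is uniform given $z$. We sample the regions in turn, and discard points that lie in an earlier region or have $\omega\le\omega_1$. This generates the candidates exactly.

Given the path, the mean number of sampled points has $L_2$ norm at most $C|A|$. Each point is processed in $O(|A|d)$ operations. Each $\zeta_j$ is a combination of at most three labels. Grouping the actions by their variants takes $O(|A|^2\log(2T))$ operations per node, and a new label takes $O(d\log(2T))$ operations. Summing over levels, and over nodes by (7.3), gives the cost bound. ∎

### 7.5 Proof of Proposition 4.5

The measure $\mathrm E\sum_{v\in V_T}\delta_{x(v)}$ dominates the law of $X_T$ under every control. Hence $N_T\ge\int\sup p(z)\,dz$, where the supremum is over the densities of $X_T$ under any countable family of controls. The same integral appears as the cumulative reachability in Xie et al. (2023).

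In case (i), constant controls and Jensen's inequality give

$$N_T\ge\mathrm E\sup_ae^{\sqrt t\,b(a)^\top G-t|b(a)|^2/2}\ge e^{w\sqrt t-B^2t/2}.$$

In case (ii), deterministic controls make the coordinates of $X_T-x_0$ independent, with laws $N(\pm B\delta,t)$ and freely chosen signs. The integral factorizes, and each factor equals $2\Phi(B\delta/\sqrt t)$. Here $w=B\sqrt{2/\pi}$, which gives the stated limit. ∎

### 7.6 Proof of Theorem 5.1

Unfolding (5.1), we obtain

$$u(m)=\sup_{(a_r),\tau}\Big[\sum_{r<\tau}\big(f_r(x_r,a_r)+P^{a_r}m_r(x_r)-m_r(x_r,x_{r+1})\big)+g_\tau(x_\tau)\Big].\tag{7.6}$$

Evaluate the bracket along the walk of a control, stopped at a stopping time. By Definition 2.1 the penalty terms have mean zero, and the other terms give the expectation in (2.1). Thus $Y_0^*\le\mathrm E\,u(m)$.

For $m=m^*$, backward induction in (5.1) gives $u_r(v)=h_r^*(x(v))$. For $m_r=h_{r+1}$, the bracket equals

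$$h_0(x_0)+\sum_{r<\tau}\big(f_r(\cdot,a_r)+P_r^{a_r}h_{r+1}-h_r\big)(x_r)+(g_\tau-h_\tau)(x_\tau),\tag{7.7}$$

which implies (5.2). ∎

### 7.7 Proofs of Theorem 5.2 and Corollary 5.4

Subtracting a function of $x$ from $m_r(x,y)$ changes neither side of the inequality. So assume $\int m_r(x,y)P_r^*(x,dy)=0$, and put $\sigma_r^2(x)=\int m_r^2(x,y)P_r^*(x,dy)$.

The density of $P_r^a$ with respect to $P_r^*$ has variance at most $\kappa^2:=e^{B^2\delta}-1\le Cw^2\delta$. By the Cauchy–Schwarz inequality,

$$|P^am_r(x)|\le\kappa\,\sigma_r(x).\tag{7.8}$$

Let $\bar n=2e^{Cw^2t}$ be the bound from (7.3). Summing (7.8) over all nodes, the terms $P^{a_r}m_r$ contribute at most

$$\kappa\bar n\sum_r\|\sigma_r\|_2\le C\bar n\,w\sqrt t\,\|m\|$$

to the expectation.

For the remaining terms, put $S_{s,\tau}(y)=\sum_{s\le r<\tau}m_r(y_r,y_{r+1})$. Along a walk $(v_s)$ let $y^{(s)}=\mathbf y(v_s)$, and let $\tilde y^{(s)}$ be the path selected by $a_s$. Then

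$$S_{s,\tau}(\tilde y^{(s)})=m_s(x_s,x_{s+1})+S_{s+1,\tau}(y^{(s+1)}),\qquad s<\tau.$$

Summing over $s$ gives

$$\sum_{r<\tau}m_r(x_r,x_{r+1})=S_{0,\tau}(y^{(0)})+\sum_{s<\tau}\big[S_{s,\tau}(\tilde y^{(s)})-S_{s,\tau}(y^{(s)})\big].\tag{7.9}$$

By Doob's inequality, the first term contributes at most $2\|m\|$.

Let $S^*_{s,j}$ be the maximum of $|S_{s,\tau}|$ over $s\le\tau\le\min(s+2^{j+1},T)$. If $\tilde y^{(s)}$ is a variant of level $j$, Lemma 3.4 bounds the modulus of the bracket in (7.9) by $S^*_{s,j}(\tilde y^{(s)})+S^*_{s,j}(y^{(s)})$. We sum these bounds over all nodes and all their variants. The result no longer depends on the walk. By Lemma 7.1 and Hölder's inequality, the part belonging to $(s,j)$ has mean at most

$$\bar n\big(\|\mathcal R_{s,j}S^*_{s,j}\|_2+\|S^*_{s,j}\cdot\mathcal R_{s,j}1\|_{4/3}\big)\le C\bar n\,w\sqrt\delta\,2^{-j/2}\|S^*_{s,j}\|_2.$$

By Doob's inequality and the Cauchy–Schwarz inequality,

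$$\sum_s\|S^*_{s,j}\|_2\le2\sum_s\Big(\sum_{s\le r<s+2^{j+1}}\|\sigma_r\|_2^2\Big)^{1/2}\le2\sqrt{T\,2^{j+1}}\,\|m\|.$$

So each level contributes at most $C\bar n\,w\sqrt t\,\|m\|$. There are at most $\lceil\log_2T\rceil+1$ levels, which proves the maximal inequality. The second assertion follows from (7.6) and $u(m^*)=Y_0^*$, by applying the inequality to $m-m^*$. ∎

For Corollary 5.4, note that $\beta\mapsto u(m^\beta)$ is convex by (7.6). An optimal walk supplies a subgradient of norm at most $2\sqrt T$. The feasible set lies in the ball of radius $R\sqrt T$.

We use the standard bound for projected stochastic subgradient descent (Nemirovski et al. (2009)). If the feasible set is within distance $D$ of the starting point and the subgradients have norm at most $L$, then the average of $M$ iterates with step $D/(L\sqrt M)$ has expected excess at most $DL/\sqrt M$. Here this equals $2RT/\sqrt M$. The best approximating coefficients satisfy $\|m^\beta-m^*\|^2\le\sum_r\eta_r^2$, and Theorems 5.1 and 5.2 conclude the proof. ∎

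### 7.8 Proof of Theorem 5.5

*Monotonicity.* Theorem 5.1 and (7.7) give $h^*\le\mathcal Uh\le h$. Fix $a$, and let $v$ be the root of a net started at time $r$. Given the label $x(v^a)$, the part of the net grown from the future of $v^a$ is a multiscale net started from that label, by Section 7.1. Taking expectations in (5.1) yields

$$(\mathcal Uh)_r\ge f_r(\cdot,a)+P_r^a(\mathcal Uh)_{r+1}.$$

So $\mathcal Uh$ is a supersolution.

If $h_s=h_s^*$ for all $s>r$, then $(\mathcal Uh)_r=h^*_r$. Hence $\mathcal U^kh=h^*$ for $k\ge T$. For $k<2w^2t$ the estimate follows from monotonicity, provided $C\ge2$. We may thus assume $2w^2t\le k<T$.

*One iteration.* Put $e=h-h^*\ge0$, and let $\sigma_s^2(x)$ be the variance of $e_{s+1}$ under $P_s^*(x,\cdot)$. By (7.8), for every $a$,

$$h_s\ge f_s(\cdot,a)+P_s^ah^*_{s+1}+P_s^*e_{s+1}-\kappa\sigma_s.$$

Taking the supremum over $a$, we find

$$\Delta_s:=e_s-P_s^*e_{s+1}+\kappa\sigma_s\ge0.$$

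Moreover,

$$f_s(\cdot,a)+P_s^ah_{s+1}-h_s\le P_s^ae_{s+1}-e_s\le-\Delta_s+2\kappa\sigma_s.$$

Start the net from $(r,x)$ and let $y$ be its initial chain. All norms now refer to $\mathrm Q_{r,x}$. When $\#V_s=1$, every walk is at $y_s$ at time $s$. So (7.7) bounds the pathwise value by

$$h_r(x)-\sum_s\Delta_s(y_s)1_{\{\#V_s=1\}}+2\kappa\sum_s\sum_{v\in V_s}\sigma_s(x(v)).$$

Since $e_T=0$, telescoping gives $\mathrm E\sum_s\Delta_s(y_s)\ge e_r(x)$. With $\rho_s=\mathrm E[\#V_s-1\mid y]$ and (7.3), we obtain

$$(\mathcal Uh-h^*)_r(x)\le\mathrm E\sum_s\Delta_s(y_s)\rho_s+4\kappa\sum_se^{Cw^2\delta(s-r)}\|\sigma_s\|_2.\tag{7.10}$$

*A maximal estimate for $\rho$.* We claim that

$$\Big\|\max_{r\le s\le r+l}\rho_s\Big\|_4\le Cw\sqrt{l\delta}\,e^{Cw^2l\delta}.\tag{7.11}$$

By (7.4), $\rho_s$ is at most the sum, over $j$ and over $s'\ge r$ with $s-2^{j+1}<s'<s$, of $\mathcal N_{s'}\mathcal R_{s',j}1$. Each of these terms has $L_4$ norm at most $\Theta2^{-j/2}$, where $\Theta=Cw\sqrt\delta\,e^{Cw^2l\delta}$.

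If $2^{j+1}\le l$, cut $[r,r+l)$ into at most $l2^{-j}$ intervals of length $2^{j+1}$, the last possibly shorter. For each $s$, the range of $s'$ meets at most two of them. The $L_4$ norm of a maximum of $n$ variables is at most $n^{1/4}$ times the largest of their norms. So level $j$ contributes at most

$$2\,(l2^{-j})^{1/4}\,2^{j+1}\,\Theta2^{-j/2}=4\Theta\,l^{1/4}2^{j/4}.$$

If $2^{j+1}>l$, it contributes at most $\Theta\,l\,2^{-j/2}$. Both geometric sums are at most $C\Theta\sqrt l$, which proves (7.11).

*Estimates on blocks.* Let $L=\lceil T/k\rceil$ and $\lambda=w\sqrt{L\delta}$, so that $\lambda^2\le2w^2t/k\le1$. The blocks $I_i=[T-iL,\,T-(i-1)L)$, $1\le i\le k$, cover $[0,T)$. Put

$$E_i=\sup\{e_s(z):\ s\ge T-iL,\ z\in\mathbb R^d\}.$$

Sums over a block are restricted to times $s\ge r$.

For $s\ge T-iL$ let $z_s=E_i-e_s\in[0,E_i]$. The inequality $\Delta_s\ge0$ reads $z_s\le P_s^*z_{s+1}+\kappa\sigma_s$. Hence $z_s^2-(P_s^*z_{s+1})^2\le2E_i\kappa\sigma_s$, and

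$$\sigma_s^2=P_s^*z_{s+1}^2-(P_s^*z_{s+1})^2\le P_s^*z_{s+1}^2-z_s^2+\tfrac12\sigma_s^2+2E_i^2\kappa^2.$$

Taking expectations and summing over the block gives

$$\sum_{s\in I_i}\|\sigma_s\|_2^2\le2E_i^2+4E_i^2\kappa^2L\le CE_i^2.\tag{7.12}$$

The sum $\sum_{s\in I_i}\Delta_s(y_s)$ consists of three parts: a difference of two values of $e$, the martingale with increments $e_{s+1}(y_{s+1})-P_s^*e_{s+1}(y_s)$, and $\kappa\sum_s\sigma_s(y_s)$. By (7.12) its $L_2$ norm is at most $CE_i$.

*Conclusion.* Let $r\in I_n$. Split both sums in (7.10) into the blocks $i\le n$. For the first sum use the Cauchy–Schwarz inequality, the last bound, and (7.11) with $l\le(n-i+1)L$. For the second use (7.12). Denoting by $E_n'$ the quantities $E_n$ for $\mathcal Uh$, we get

$$E_n'\le\lambda\sum_{i\le n}C_1^{\,n-i+1}E_i$$

with a universal $C_1\ge1$. Hence one iteration multiplies $\max_i(2C_1)^{-i}E_i$ by at most $2C_1\lambda$. There are at most $k$ blocks, so

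$$\sup(\mathcal U^kh-h^*)\le(2C_1)^k(2C_1\lambda)^k\sup(h-h^*).$$

Since $\lambda^2\le2w^2t/k$, the theorem follows. ∎
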